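# Agnostic Selective Sampling at the Query Cost of Noise-Free CAL, up to ε⁻² and Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

General bounds for agnostic active learning multiply a search parameter, such as the disagreement coefficient, by the dimension of the class. For ranking from pairwise preferences this product is quadratic, and near-linear bounds have required arguments specific to permutations. We show how to avoid the product. We work with a finite pool of $N$ points, a fixed finite label set and the 0–1 loss, and we bound queries, not running time. We prove the following. (1) For any class, suppose that the disagreement-based learner CAL identifies each member with at most $M$ expected queries when there is no noise. Then $O(M\varepsilon^{-2}\log^5N)$ queries find a $(1+\varepsilon)$-optimal hypothesis under arbitrary labels, in the class or in any given subclass. (2) If the restrictions of a class of pairwise relations to any $m$ of its $n$ items can be identified with $\tilde O(m)$ queries, then $\tilde O(n/\varepsilon^2)$ queries suffice under arbitrary labels. The same bound holds for fitting binary trees to quartets. (3) For binary labels, the query complexity of the $\varepsilon$-smooth approximations of Ailon, Begleiter and Ezra equals their description length, up to $\mathrm{poly}(\log N,\varepsilon^{-1})$ factors and a logarithmic rescaling of $\varepsilon$. These approximations alone cannot yield our general theorem.

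## 1 Introduction

Selective sampling goes back to Cohn, Atlas and Ladner [8]. Their rule, known as CAL, scans the pool in random order and requests a label only when the earlier labels do not determine it. One wrong label can derail it. In the *agnostic* problem the labels are arbitrary, and we want a hypothesis whose number of errors is within a factor $1+\varepsilon$ of the best in the class.

The known general solutions pay for noise with a factor of the dimension. Disagreement-based bounds contain the product of the disagreement coefficient and the VC dimension [3, 11, 19]. Wiener, Hanneke and El-Yaniv [20] determine the noise-free cost of CAL up to logarithms, but their agnostic bounds multiply it by the VC dimension. Hanneke [12] removes the disagreement coefficient from the leading term, while the remaining term contains the product of the star number and the VC dimension. The algorithm of Price and Zhou [17] is competitive up to the logarithm of the size of the class.

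For rankings of $n$ items, all these guarantees are at least quadratic in $n$, which is the size of the whole pool. Yet Ailon [1] showed that $n\,\mathrm{poly}(\log n,\varepsilon^{-1})$ queries suffice. Ailon, Begleiter and Ezra [2, 3] extended this to every restricted set of permutations by means of *$\varepsilon$-smooth approximations* of the relative regret. Their construction relies on the geometry of permutations, and leaves open which general property of a class makes such a result possible.

We show that a noise-free property is enough: a random sample that contains each point with probability at most $q$ should determine all but $M/q$ labels on average. Under this condition, agnostic learning takes $O(M\varepsilon^{-2}\log^5N)$ queries, with no dimension factor (Theorem 2.2). The condition holds whenever CAL makes at most $M$ expected queries. It is also easy to check directly for rankings, clusterings and trees (Section 4). In Section 5 we characterize the classes that admit query efficient $\varepsilon$-smooth approximations in the original sense.

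Here is the idea of the main proof. To compare a current hypothesis $f$ with a nearby $g$, we must find the errors of $f$ inside the set where $g$ differs from $f$. Noise-free inference shows that, for each $K$, these sets fit into $N^{O(K)}$ *containers* whose size is proportional to $M/K$. Choosing among the containers takes about $K$ observed errors of $f$. Inside the region chosen at level $K/2$, each error costs about $M/K$ queries to find. So every level costs about $M$.

Several ingredients come from earlier work. Containers indexed by small fingerprints are from extremal combinatorics [5, 18]. Building a cover from the possible labelings of a sample appears in [14], and the use of inferred labels is in the spirit of [15]. The doubling rule is that of Littlestone [16] and Clarkson [7]. Isolating a small region and then sampling it heavily is also the strategy of [12].

## 2 A Structural Property That Survives Noise: Small Inference Cost

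Let $\mathcal X$ be a set of $N\ge2$ points, $\Sigma$ a finite label set, and $\mathcal F\subseteq\Sigma^{\mathcal X}$ a known nonempty class. Constants may depend on $|\Sigma|$ and on nothing else. Put
$$\mathbf d(f,g)=|\{x:f(x)\ne g(x)\}|.$$
An unknown function $h:\mathcal X\to\Sigma$ is fixed in advance, and a query reveals one of its values. The *cost* of $f$ is $\mathbf d(f,h)$, and $\mathrm{OPT}$ is the least cost in $\mathcal F$. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\Lambda=\log(N/\delta)$.

For $g\in\mathcal F$ and $S\subseteq\mathcal X$, the points left *undetermined* by $S$ are
$$U(g,S)=\{x:\ g'(x)\neq g(x)\text{ for some }g'\in\mathcal F\text{ that agrees with }g\text{ on }S\}.$$

**Definition 2.1.** The *inference cost* $\kappa(\mathcal F)$ is the least $M\ge2$ with the following property. For every $q\in(0,1]$ there is a random set $S\subseteq\mathcal X$ such that
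$$\Pr[x\in S]\le q\quad\text{for all }x\in\mathcal X,\qquad \mathbb E|U(g,S)|\le M/q\quad\text{for all }g\in\mathcal F.$$

The points of $S$ need not be independent. Clearly $\kappa(\mathcal F)\le N$, and passing to a subclass cannot increase $\kappa$.

**Theorem 2.2.** *There is a randomized algorithm that makes $O(\kappa(\mathcal F)\,\varepsilon^{-2}\Lambda^5)$ queries and, for every $h$, returns with probability at least $1-\delta$ a function $\hat f\in\mathcal F$ with $\mathbf d(\hat f,h)\le(1+\varepsilon)\mathrm{OPT}$.*

The factor $\varepsilon^{-2}$ is needed already for two constant functions on a large pool, where the task is to find the bias of a coin.

Let $\mathrm{cal}(g)$ be the expected number of queries that CAL makes on class $\mathcal F$ when $h=g$.

**Corollary 2.3.** *Let $M\ge2$ and $\mathcal F_M=\{g\in\mathcal F:\mathrm{cal}(g)\le M\}$, assumed nonempty. Then $\kappa(\mathcal F_M)\le M$. Hence $O(M\varepsilon^{-2}\Lambda^5)$ queries find a $(1+\varepsilon)$-optimal member of $\mathcal F_M$, or of any given subclass of it, with probability at least $1-\delta$.*

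*Proof.* Order the points by independent uniform times in $[0,1]$, and let $S_t$ consist of those with time at most $t$. Then
$$\mathrm{cal}(g)=\int_0^1\psi(t)\,dt,\qquad \psi(t)=\sum_x\Pr\big[x\in U(g,S_t\setminus\{x\})\big].$$
The function $\psi$ is nonincreasing, so $q\,\mathbb E|U(g,S_q)|\le q\psi(q)\le \mathrm{cal}(g)$. ∎

The result carries over to the statistical setting.

**Corollary 2.4.** *Let $\mathcal H$ be a binary class of VC dimension $v\ge1$, and let $f^*\in\mathcal H$ have error at most $\nu$ under a distribution of labeled examples. Let $\alpha\in(0,1)$ and $N=\lceil Cv/\alpha^2\rceil$ for a large constant $C$. Suppose that CAL makes at most $M\ge1$ expected queries on $N$ independent points labeled by $f^*$. Given $M$ and $\nu$, a learner can request $O(M(1+\nu/\alpha)^2\log^5N)$ labels and obtain error at most $\mathrm{err}(f^*)+\alpha$ with probability at least $2/3$.*

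*Proof.* Draw a pool of $N$ examples, treating repeated points as distinct. With probability at least $0.9$, all empirical errors are within $\alpha/4$ of the true ones. By exchangeability and Markov's inequality, with probability at least $0.9$ we have $\mathrm{cal}(f^*)\le10M$ on this pool. Apply Corollary 2.3 to $\mathcal F_{10M}$ with $\delta=0.1$ and $\varepsilon=\alpha/(2\nu+2\alpha)$. The empirical error of the output exceeds that of $f^*$ by at most $\alpha/2$. ∎

CAL cannot be replaced here by the best noise-free learner. Take $a$ address points and $2^a$ blocks of $2a$ points each. Let $g_i$ spell $i$ on the address points and be the indicator of block $i$ elsewhere. Then $a$ queries identify $g_i$. But if the address is overwritten by zeros, a 2-approximation must still find block $i$, which takes $\Omega(2^a)$ queries.

As in [2], our algorithm repeatedly estimates the *relative regret*
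$$\Delta_f(g)=\mathbf d(g,h)-\mathbf d(f,h).$$
An $\varepsilon$-smooth approximation of $\Delta_f$ has error at most $\varepsilon\,\mathbf d(f,g)$ at every $g\in\mathcal F$. We ask for less: accuracy on a single ball $B(f,r)=\{g\in\mathcal F:\mathbf d(f,g)\le r\}$, and only when $f$ has cost at most $r$. We call this a *local approximation*.

**Theorem 2.5.** *Given $f\in\mathcal F$ and $r\ge1$, one can make $O(\kappa(\mathcal F)\varepsilon^{-2}\Lambda^4)$ queries and output a function $\widehat\Delta$ with the following property. If $\mathbf d(f,h)\le r$, then with probability at least $1-\delta$,*
$$|\widehat\Delta(g)-\Delta_f(g)|\le\varepsilon r\qquad\text{for all }g\in B(f,r).$$
*The query bound holds for every $h$.*

We prove this in Section 3. First we use it to obtain the main theorem.

---

**Algorithm 2.1** Finding a $(1+\varepsilon)$-optimal hypothesis

1. Set $L=\lceil\log_2N\rceil$ and $\varepsilon_0=\varepsilon/64$. Choose any $f_0\in\mathcal F$.
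2. For $i=0,\dots,L$, set $r_i=2^{L+1-i}$. Apply Theorem 2.5 to $f_i$ and $r_i$, with accuracy $\varepsilon_0$ and failure probability $\delta/(2L+2)$. Let $f_{i+1}$ minimize $\widehat\Delta$ over $B(f_i,r_i)$.
3. For each pair $a,b$ among $f_0,\dots,f_{L+1}$, estimate $\mathbf d(a,h)-\mathbf d(b,h)$ from $O(\varepsilon^{-2}\Lambda)$ uniform points of the set where $a\ne b$.
4. Return an $a$ whose estimate against every $b$ is at most $\varepsilon_0\mathbf d(a,b)$, or $f_0$ if there is none.

---

*Proof of Theorem 2.2.* The query bound is immediate. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate in step 3 has error at most $\varepsilon_0\mathbf d(a,b)$, and every call in step 2 with $\mathbf d(f_i,h)\le r_i$ succeeds. Assume this.

Suppose that $\mathbf d(f_i,h)\le r_i/2$, as holds for $i=0$. Then $B(f_i,r_i)$ contains an optimal hypothesis, so
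$$\mathbf d(f_{i+1},h)\le\mathrm{OPT}+2\varepsilon_0r_i.$$
If $\mathrm{OPT}\le r_i/8$, the right side is at most $r_i/4$ and the induction continues. Otherwise it is at most $(1+\varepsilon/4)\mathrm{OPT}$. If the second case never occurs, $f_{L+1}$ has cost at most $1/2$, hence zero. In all cases the best candidate $b$ has cost at most $(1+\varepsilon/4)\mathrm{OPT}$.

This $b$ passes the test in step 4. Any $a$ that passes satisfies
$$\mathbf d(a,h)-\mathbf d(b,h)\le2\varepsilon_0\mathbf d(a,b)\le2\varepsilon_0\big(\mathbf d(a,h)+\mathbf d(b,h)\big).$$
Its cost is therefore at most $\frac{1+2\varepsilon_0}{1-2\varepsilon_0}(1+\varepsilon/4)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

## 3 Local Approximations from Containers

Fix $f$ and $r$, and write $M=\kappa(\mathcal F)$, $B=B(f,r)$,
$$D_g=\{x:g(x)\ne f(x)\},\qquad E=\{x:h(x)\ne f(x)\}.$$
The sets $D_g$ are known. One query tests membership in $E$.

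### 3.1 Two consequences of small inference cost

Neither lemma in this subsection involves $h$.

**Lemma 3.1.** $\ln|\mathcal F|=O(M\log N)$.

*Proof.* Let $L=\lceil\log_2N\rceil$. Draw independent sets $S_0,\dots,S_{L-1}$ from Definition 2.1 with $q_j=2^{j-L}$, and let $S_L=\mathcal X$. An unknown $g\in\mathcal F$ can be identified by querying $S_0$, and then $S_{j+1}\cap U(g,S_j)$ for $j=0,\dots,L-1$. Indeed, the labels on $S_j$ determine $U(g,S_j)$ and all labels outside it.

The expected number of queries is at most $1+2ML$. So for some fixed choice of the sets, at least half of $\mathcal F$ is identified within $2+4ML$ queries. This gives $|\mathcal F|\le2|\Sigma|^{2+4ML}$. ∎

Part (a) of the next lemma adapts the bound on the disagreement coefficient in [20].

**Lemma 3.2.** *(a) The union of the sets $D_g$, $g\in B$, has size at most $4Mr$.*

*(b) For $1\le K\le2M$ there is a family $\mathcal C_K$ of sets of size at most $5Mr/K$, with $\ln|\mathcal C_K|=O(K\log N)$, such that each $D_g$, $g\in B$, is contained in a member of $\mathcal C_K$.*

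*Proof.* (a) Draw $S$ with $q=1/(2r)$. For each $g\in B$, it misses $D_g$ with probability at least $1/2$, and then $D_g\subseteq U(f,S)$. Thus each point of the union lies in $U(f,S)$ with probability at least $1/2$. The union has size at most $2M/q=4Mr$.

(b) If $K\ge r$, take the sets $D_g$ themselves. There are at most $(N+1)^r$ of them, and $r\le 2Mr/K$.

Otherwise draw $S$ with $q=K/r$. Call it *good for $g$* if
$$|S\cap D_g|\le3K\qquad\text{and}\qquad|U(g,S)|\le3Mr/K.$$
By Markov's inequality this has probability at least $1/3$. Since $|B|\le|\Sigma|^N$, some collection of $O(N)$ sets contains a good set for every $g\in B$.

Assign to $g$ a good $S$ from this collection, and the container
$$C=\bigcup\{D_{g'}:\ g'\in\mathcal F\text{ agrees with }g\text{ on }S\}.$$
Then $D_g\subseteq C\subseteq D_g\cup U(g,S)$, so $|C|\le r+3Mr/K\le5Mr/K$. The container is determined by $S$ and by the at most $3K$ pairs $(x,g(x))$ with $x\in S\cap D_g$. Hence there are at most $O(N)\cdot(N|\Sigma|+1)^{3K}$ containers. ∎

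### 3.2 Shrinking the sampling region

We cannot tell which container belongs to the optimal hypothesis. Instead we find one small region that captures almost all of $E\cap C$ for every container $C$ at once.

**Lemma 3.3.** *Let $Y\subseteq\mathcal X$, let $\mathcal C$ be a nonempty family of sets of size at most $s$, and let $\beta\in(0,1)$. With*
$$m=\left\lceil\frac{2|Y|\ln(2|\mathcal C|/\delta)}{\beta r}\right\rceil$$
*queries one can find $Y'\subseteq Y$ with $|Y'|\le2s/\beta$. If $|E|\le r$, then with probability at least $1-\delta$,*
$$|E\cap C\cap(Y\setminus Y')|\le8\beta r\qquad\text{for all }C\in\mathcal C.$$

*Proof.* Assume $Y\neq\emptyset$. Start with weights $w_1(C)=1$, and write $W_t=\sum_Cw_t(C)$. At step $t=1,\dots,m$, define
$$A_t=\Big\{x\in Y:\sum_{C\ni x}w_t(C)\ge\beta W_t\Big\}.$$
Query a uniform point $x_t\in Y$. If $x_t\in E\setminus A_t$, double the weight of every $C$ that contains $x_t$. At the end, let $Y'$ consist of the points that lie in $A_t$ for at least $m/2$ values of $t$. Double counting gives $|A_t|\le s/\beta$, and hence $|Y'|\le2s/\beta$.

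Now assume $|E|\le r$, and put $T=\beta rm/|Y|\ge2\ln(2|\mathcal C|/\delta)$. At each step an update has conditional probability at most $r/|Y|$, and it multiplies $W_t$ by at most $1+\beta$. Therefore $\mathbb EW_{m+1}\le|\mathcal C|e^T$.

Given the past, the weight of $C$ doubles at step $t$ with probability
$$a_t(C)=|E\cap C\cap(Y\setminus A_t)|/|Y|.$$
So the conditional mean of $w_t(C)/w_{t+1}(C)$ is $1-a_t(C)/2\le e^{-a_t(C)/2}$. It follows that
$$Z(C)=\exp\Big(\tfrac12\sum_ta_t(C)\Big)\Big/w_{m+1}(C)$$
has mean at most 1.

By Markov's inequality, with probability at least $1-\delta$ we have $W_{m+1}\le(2|\mathcal C|/\delta)e^T$ and $Z(C)\le2|\mathcal C|/\delta$ for all $C$. In that event
$$\tfrac12\sum_ta_t(C)=\ln Z(C)+\ln w_{m+1}(C)\le2T,$$
that is, $\sum_t|E\cap C\cap(Y\setminus A_t)|\le4\beta rm$. Each point of $E\cap C\cap(Y\setminus Y')$ is counted more than $m/2$ times in this sum. ∎

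Let $J=\lceil\log_2M\rceil$, so that $1\le J=O(\log N)$.

**Lemma 3.4.** *For $\gamma\in(0,1)$, one can make $O(M\gamma^{-2}\Lambda^4)$ queries and find a set $Y$ of size at most $80Jr/\gamma$. If $|E|\le r$, then with probability at least $1-\delta$,*
$$|(E\cap D_g)\setminus Y|\le\gamma r\qquad\text{for all }g\in B.$$

*Proof.* Put $\beta=\gamma/(8J)$ and $Y_0=\bigcup_{g\in B}D_g$. For $j=1,\dots,J$, obtain $Y_j$ by applying Lemma 3.3 to $Y_{j-1}$ and $\mathcal C_{2^j}$, with failure probability $\delta/J$. By Lemmas 3.2 and 3.3,
$$|Y_j|\le\frac{10Mr}{2^j\beta}\qquad(0\le j\le J).$$
Thus $Y=Y_J$ has the stated size. Each $D_g$ lies in a container at every level, so each step discards at most $8\beta r$ points of $E\cap D_g$. The total is at most $\gamma r$.

The number of queries at step $j$ is
$$O\Big(\frac{M}{2^j\beta^2}\big(2^j\log N+\log(J/\delta)\big)\Big)=O(M\Lambda/\beta^2).$$
Summing over $j$ gives $O(M\Lambda J^3/\gamma^2)$. ∎

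### 3.3 The estimator

*Proof of Theorem 2.5.* If $\varepsilon<1/N$, query every point. Otherwise let $I=\lceil\log_2(4/\varepsilon)\rceil=O(\log N)$. Define
$$v_g(x)=\mathbf 1_{x\in E\cap D_g}\,\big(1+\mathbf 1_{g(x)=h(x)}\big)\in[0,2].$$
Checking the possible cases at each point gives
$$\Delta_f(g)=|D_g|-\sum_xv_g(x).\tag{3.1}$$

For $i=1,\dots,I$, apply Lemma 3.4 with $\gamma=2^{-i}$ and failure probability $\delta/(2I)$, obtaining $Y^{(i)}$. This takes $O(M\varepsilon^{-2}\Lambda^4)$ queries in total. Let $Z_i=Y^{(i)}\setminus\bigcup_{i'<i}Y^{(i')}$, so $|Z_i|\le80J2^ir$. From each nonempty $Z_i$, query $m$ independent uniform points $x_{i,1},\dots,x_{i,m}$, and set
$$\widehat\Delta(g)=|D_g|-\sum_i\frac{|Z_i|}m\sum_{t=1}^mv_g(x_{i,t}).\tag{3.2}$$

Assume that $|E|\le r$ and that all calls to Lemma 3.4 succeed. Fix $g\in B$. At most $2^{-I}r$ points of $E\cap D_g$ lie outside the sets $Z_i$, so the bias of (3.2) is at most $\varepsilon r/2$.

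Moreover $|E\cap D_g\cap Z_i|\le2^{1-i}r$. For $i=1$ this follows from $|E|\le r$, and for $i>1$ from $Z_i\cap Y^{(i-1)}=\emptyset$. Hence the variance of (3.2) is at most
$$\sum_i\frac{|Z_i|}{m}\cdot4\cdot2^{1-i}r=O(IJr^2/m).$$
Each independent summand is $O(Jr/(\varepsilon m))$. By Bernstein's inequality, a deviation greater than $\varepsilon r/2$ has probability at most $2\exp(-c\varepsilon^2m/(IJ))$, for a constant $c>0$.

Choose $m=O(IJ\varepsilon^{-2}\ln(|\mathcal F|/\delta))$ so that the union bound over $B$ is at most $\delta/2$. By Lemma 3.1, $Im=O(M\varepsilon^{-2}\Lambda^4)$. ∎

## 4 Inference Cost for Ranking and Other Relations

The bounds in this section also hold for every restricted hypothesis space, such as the rankings induced by linear score functions. We state query bounds for constant success probability.

### 4.1 Pairwise labels

Let $V$ be a set of $n\ge4$ items, and let $\mathcal X$ consist of its unordered pairs. A directed relation is encoded by fixing an orientation of each pair. Write $\mathcal F|_W$ for the restriction of $\mathcal F$ to the pairs inside $W\subseteq V$. For pairwise labels, any noise-free learner can take the place of CAL, provided that it works on all subsets of the items.

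**Theorem 4.1.** *Let $\tau\ge1$. Suppose that for every $W\subseteq V$, some randomized algorithm identifies any member of $\mathcal F|_W$ with probability at least $2/3$, using at most $\tau|W|$ queries inside $W$. Then $\kappa(\mathcal F)\le6\tau n$, and $O(\tau n\varepsilon^{-2}\log^5n)$ queries find a $(1+\varepsilon)$-optimal member of $\mathcal F$. For rankings, $\kappa(\mathcal F)\le2n$.*

*Proof.* We use a leave-one-out argument, as in [13]. Call a pair inside $W$ *free for $g$* if some member of $\mathcal F$ differs from $g$ on that pair and on no other pair inside $W$. On input $g$, the algorithm must query each free pair with probability at least $1/3$. Otherwise it would output $g|_W$ with probability greater than $1/3$ on the altered input. So there are at most $\rho|W|$ free pairs, where $\rho=3\tau$. For rankings only consecutive items of $W$ can be free, and we take $\rho=1$.

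Given $q$, let $R$ be a uniform subset of $V$ of size $k=\lfloor qn/2\rfloor$. Let $S$ consist of the pairs that meet $R$. Each pair lies in $S$ with probability at most $q$.

A pair $\{u,v\}\in U(g,S)$ avoids $R$ and is free inside $W=R\cup\{u,v\}$. Choose a uniform pair avoiding $R$. Given $W$, this pair is uniform inside $W$, so it is free with probability at most
$$\frac{\rho(k+2)}{\binom{k+2}2}=\frac{2\rho}{k+1}\le\frac{4\rho}{qn}.$$
Hence $\mathbb E|U(g,S)|\le2\rho n/q$. ∎

For rankings this gives $O(n\varepsilon^{-2}\log^5n)$ queries in total. The construction in [3] uses $O(n\varepsilon^{-3}\log^4n)$ queries in each of $O(\log n)$ iterations. For partitions into at most $k$ clusters we may take $\tau=k$, and for rankings with ties $\tau=O(\log n)$.

**Corollary 4.2.** *Consider a family of pairwise relations over a fixed finite label set, closed under deleting and renaming items. Its members on $n$ items can be identified with $n\,\mathrm{polylog}\,n$ queries if and only if $(1+\varepsilon)$-optimal members can be found with $n\varepsilon^{-2}\mathrm{polylog}\,n$ queries for every $\varepsilon$.*

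*Proof.* One direction is Theorem 4.1. For the other, a multiplicative approximation is exact when $\mathrm{OPT}=0$. ∎

### 4.2 Trees from quartets

Now let $\mathcal X$ consist of the four-element subsets of $V$, and let $\mathcal F$ consist of the unrooted binary trees with leaf set $V$. A tree labels $\{a,b,c,d\}$ by $ab|cd$ if one of its edges separates $a,b$ from $c,d$. Near-linear bounds for learning trees are known without noise and with independent noise; see [4, 9]. Here the labels are arbitrary.

**Theorem 4.3.** *For quartets, $\kappa(\mathcal F)=O(n\log^2n)$. Hence $O(n\varepsilon^{-2}\log^7n)$ queries find a binary tree that violates at most $(1+\varepsilon)\mathrm{OPT}$ quartets.*

*Proof.* Fix a tree $g$. Deleting the median node of three leaves $z_1,z_2,z_3$ splits $V$ into three parts. Another leaf $v$ is in the part of $z_1$ exactly when $vz_1|z_2z_3$. So the quartets containing the triple determine these parts, and each part is one side of an edge in every consistent tree.

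The *central path* of a quartet $x=ab|cd$ joins the $a$–$b$ path to the $c$–$d$ path. Call a triple a *witness* for $x$ if its median lies on the central path. One of its three parts then meets $x$ in exactly $\{a,b\}$ or $\{c,d\}$, which determines the label of $x$. Let $w(x)$ be the number of witnesses.

Select each triple independently with probability $q/4$, and let $S$ consist of the quartets containing a selected triple. Then $\Pr[x\in S]\le q$, and
$$\mathbb E|U(g,S)|\le\sum_x(1-q/4)^{w(x)}\le\frac4q\sum_x\frac1{w(x)}.$$

It remains to bound the last sum. Take distinct internal nodes $s,t$. Let $a_1\ge a_2$ be the numbers of leaves in the two branches at $s$ that point away from $t$. Define $c_1\ge c_2$ likewise at $t$. There are $a_1a_2c_1c_2$ quartets with central path from $s$ to $t$. Each has at least $a_1c_1(n-a_1-c_1)$ witnesses, obtained by taking one leaf from each of the two larger branches and one from elsewhere.

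Name the ends so that $c_2\le a_2$. Then $c_2$ is the size $\mu(t)$ of the smallest branch at $t$. If the branch at $t$ containing $s$ has $m$ leaves, these quartets contribute at most $\mu(t)\,a_2/(m-a_1)$.

Fix $t$ and this branch, viewed as a rooted tree, and sum $a_2(s)/(m-a_1(s))$ over its internal nodes. A leaf lies in the smaller child of at most $\log_2m$ nodes, so $\sum_sa_2(s)\le m\log_2m$. The nodes with $a_1(s)\le m/2$ therefore contribute at most $2\log_2m$. The other nodes form a path from the root, along which $m-a_1(s)$ is the running sum of the values $a_2(s)$. They contribute at most $1+\ln m$.

Finally, rooting the whole tree at a leaf and counting in the same way gives $\sum_t\mu(t)\le n\log_2n$. Hence $\sum_x1/w(x)=O(n\log^2n)$. ∎

There are $2^{\Theta(n\log n)}$ trees, so $\Omega(n\log n)$ queries are necessary even without noise.

## 5 ε-Smooth Approximations: Queries versus Description Length

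We return to the notion of [2], which requires error at most $\varepsilon\,\mathbf d(f,g)$ for all $g$ and makes no assumption on the cost of $f$. In this section $\Sigma=\{0,1\}$ and $f\in\mathcal F$ is fixed, so
$$\Delta_f(g)=|D_g|-2|D_g\cap E|.$$

Let $b(\eta)$ be the least integer $b\ge1$ such that some list of at most $2^b$ functions contains an $\eta$-smooth approximation of $\Delta_f$ for every $h$. This is the number of bits needed to describe an approximation after reading all of $h$. Note that $b(\eta)\le N$.

**Theorem 5.1.** *(a) If $Q$ adaptive queries produce an $\varepsilon$-smooth approximation with probability at least $2/3$ for every $h$, then $Q\ge b(\varepsilon)-\lceil\log_2N\rceil$.*

*(b) For an absolute constant $c>0$, such an approximation can be produced with probability at least $2/3$ from*
$$O\big(b(c\varepsilon/\log N)\cdot\varepsilon^{-5}\log^8N\big)$$
*nonadaptive queries.*

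The proof of (b) examines unions of independent sparse random sets. This idea is due to Gilmer [10], and Brakensiek and Guruswami [6] brought it to sparsification. Their bound is in terms of non-redundancy, which is quadratic for rankings. We need a version that uses only approximate descriptions.

Fix $\eta\in(0,1)$ and $r\ge1$. Write $b=b(\eta)$ and $\mathcal D=\{D_g:|D_g|\le r\}$.

**Lemma 5.2.** *Let $H\subseteq\mathcal X$ and $k\ge1$. There is a family of at most $2^b$ unions of $k$ sets $D\setminus H$, $D\in\mathcal D$, such that every such union differs from a member of the family in at most $2\eta kr$ points.*

*Proof.* Assign to each union $W$ a function from the list that is an $\eta$-smooth approximation when $E=W$. If $W$ and $W'$ receive the same function, then $|D\cap W|$ and $|D\cap W'|$ differ by at most $\eta r$ for every $D\in\mathcal D$. Both unions avoid $H$. So each of the $k$ sets forming $W$ has at most $\eta r$ points outside $W'$, and conversely. Keep one union for each function used. ∎

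**Lemma 5.3.** *For every integer $k\ge1$, put $t=b/(\eta^2k)$. There are a set $H_k$ of size at most $5kr/\eta$ and a list $\mathcal L_k$ of at most $2(N+1)^{t+1}$ sets of size at most $r$, such that*
$$\min_{A\in\mathcal L_k}|(D\triangle A)\setminus H_k|\le68\eta r\qquad\text{for all }D\in\mathcal D.$$
*If $t<1$, we may take $\mathcal L_k=\{\emptyset\}$.*

*Proof.* We first treat a random $D$ with an arbitrary distribution on $\mathcal D$, and then apply the minimax theorem.

*Step 1: a sparse random set is nearly determined by a small sample.* Let
$$H=\{x:\Pr[x\in D]>1/(4k)\},\qquad P=D\setminus H,$$
so $|H|\le4kr$. Let $R$ be independent of $D$ and contain each point independently with probability $q=\min\{1,b/(\eta kr)\}$. Given $R$ and $P$, draw $P'$ from the law of $P$ conditioned on having the same intersection with $R$. We claim that
$$\mathbb E|P\triangle P'|\le32\eta r.\tag{5.1}$$

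This is trivial if $q=1$. Otherwise, given $R$, draw $k$ independent copies $(P_i,P_i')$ of the pair, and put $W=\bigcup P_i$ and $W'=\bigcup P_i'$. Then $W\cap R=W'\cap R$, and each of $W,W'$ separately is independent of $R$. Let $\widetilde W,\widetilde W'$ be their approximations from Lemma 5.2. It follows that
$$\mathbb E|(\widetilde W\triangle\widetilde W')\cap R|\le4q\eta kr=4b.$$

Every fixed set $S$ satisfies $\mathbb E\exp(q|S|/2-|S\cap R|)\le1$. The set $\widetilde W\triangle\widetilde W'$ has at most $4^b$ possible values. By Jensen's inequality, the maximum of $q|S|/2-|S\cap R|$ over those values has mean at most $2b$. Thus $\mathbb E|\widetilde W\triangle\widetilde W'|\le12b/q=12\eta kr$, and
$$\mathbb E|W\triangle W'|\le16\eta kr.$$

On the other hand, $x\in W\triangle W'$ whenever, for some $i$, it lies in $P_i\triangle P_i'$ and in no $P_j\cup P_j'$ with $j\ne i$. These $k$ events are disjoint. Given $R$, the second condition is independent of the first and has probability at least $1/2$. Hence $\mathbb E|W\triangle W'|\ge\frac k2\,\mathbb E|P\triangle P'|$, which proves (5.1).

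*Step 2: a list for one distribution.* For each $R$ and each possible value $T$ of $P\cap R$, choose a possible value $A_{R,T}$ of $P$ that minimizes the conditional mean of $|P\triangle A_{R,T}|$. By (5.1), $\mathbb E|P\triangle A_{R,P\cap R}|\le32\eta r$. By Markov's inequality, $\Pr[|P\cap R|>t]\le\eta$. So for some fixed $R$, the list $\mathcal L=\{\emptyset\}\cup\{A_{R,T}:|T|\le t\}$ satisfies
$$\mathbb E\min_{A\in\mathcal L}|(D\setminus H)\triangle A|\le33\eta r.\tag{5.2}$$
It has at most $2(N+1)^t$ members. If $t<1$, it has at most one nonempty member. In that case add this member to $H$ and replace $\mathcal L$ by $\{\emptyset\}$, which preserves (5.2). In all cases $|H|\le5kr$.

*Step 3: one list for all sets.* By the minimax theorem, there is a random pair $(H,\mathcal L)$, obeying the same restrictions, for which (5.2) holds for each fixed $D$. Let $H_k=\{x:\Pr[x\in H]>\eta\}$. Then $|H_k|\le5kr/\eta$ and $\mathbb E|(D\cap H)\setminus H_k|\le\eta r$. Consequently
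$$\mathbb E\min_{A\in\mathcal L}|(D\triangle A)\setminus H_k|\le34\eta r.$$
A random list thus serves a given $D$ within $68\eta r$ with probability at least $1/2$. Since $|\mathcal D|\le2^N$, some union of $N+1$ lists serves every $D$. ∎

*Proof of Theorem 5.1.* (a) Draw $N$ independent random seeds for the algorithm. Since $2^N3^{-N}<1$, some choice of them includes a successful seed for every $h$. These seeds produce at most $N2^Q$ different outputs.

(b) If $\varepsilon<1/N$, query every point. Otherwise set $\eta=c\varepsilon/\log N$. It suffices, for each power of two $r<2N$, to estimate $|D\cap E|$ within $\varepsilon r/4$ for all $D\in\mathcal D$. We then use for each $g\ne f$ the scale with $r/2<|D_g|\le r$.

Fix $r$, and let $J$ be the least integer with $2^J>b/\eta^2$. For $0\le j\le J$, let
$$X_j=H_{2^j}\setminus\bigcup_{i<j}H_{2^i}.$$
For $j\ge1$, associate with $X_j$ the list $\mathcal L_{2^{j-1}}$. With $X_0$ associate the family of Lemma 5.2 for $k=1$ and $H=\emptyset$. On $X_j$, every $D\in\mathcal D$ differs in at most $68\eta r$ points from a member of the associated list. Outside all the $X_j$, it has at most $68\eta r$ points, because $\mathcal L_{2^J}=\{\emptyset\}$.

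Sample uniformly from $X_j$ to estimate $|A\cap X_j\cap E|$ within $\eta r$ for every $A$ in its list. We have $|A|\le r$ and $|X_j|\le5\cdot2^jr/\eta$. Since $2^j\le2b/\eta^2$, the logarithm of the list size is $O(b\log N/(\eta^22^j))$. By Bernstein's inequality,
$$O\Big(\frac{2^j}{\eta^3}\cdot\frac{b\log N}{\eta^22^j}\Big)=O(b\eta^{-5}\log N)$$
samples per layer make all estimates, at all scales, correct with probability at least $2/3$.

For each $D$, add the estimates for its approximating sets. The error is at most $69(J+2)\eta r$. As $J=O(\log N+\log(1/c))$, this is at most $\varepsilon r/4$ for small enough $c$. There are $O(\log^2N)$ pairs $(r,j)$, and no sample depends on $h$. ∎

Theorem 5.1 also shows why Section 3 had to use the assumption $\mathbf d(f,h)\le r$.

**Proposition 5.4.** *There is a binary class on $N=2n^2$ points with $\kappa(\mathcal F)\le2n$, and a member $f$ for which a $\frac1{10}$-smooth approximation requires $\Omega(n^2)$ queries.*

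*Proof.* Arrange the points in $n$ rows and $2n$ columns. Let $f=0$. Every other member of $\mathcal F$ vanishes outside one row. In that row it equals 1 on the left half and is arbitrary on the right half.

For $q<1/n$ take $S=\emptyset$, which leaves at most $2n^2\le2n/q$ points undetermined. For $q\ge1/n$ let $S$ be a uniform column of the left half, which leaves at most $n$. So $\kappa(\mathcal F)\le2n$.

Suppose that two subsets $E,E'$ of the right half share a $\frac1{10}$-smooth approximation. In any row, consider the hypothesis whose right half indicates $E\setminus E'$. It is within distance $2n$ of $f$, so $E\setminus E'$ has at most $n/5$ points in that row. By symmetry, $|E\triangle E'|\le0.4n^2$. A Hamming ball of this radius contains a $2^{-\Omega(n^2)}$ fraction of the subsets of the right half. Hence $b(1/10)=\Omega(n^2)$, and Theorem 5.1(a) applies. ∎

## References

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13, 2012.

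[2] N. Ailon, R. Begleiter, and E. Ezra. Selective sampling with almost optimal guarantees for learning to rank from pairwise preferences. Workshop abstract, 2011.

[3] N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. *Journal of Machine Learning Research*, 15, 2014.

[4] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461, 2026.

[5] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28, 2015.

[6] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[8] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

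[9] E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. In *SODA*, 2018.

[10] J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

[11] S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7, 2014.

[12] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[13] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[14] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[15] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

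[17] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023.

[18] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.

[19] A. Soltani Moakhar, T. Laoaron, F. Ghahremani, K. Banihashem, and M. Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.

[20] Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *Journal of Machine Learning Research*, 16, 2015.
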